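# Near-Optimal Adaptive Oracle-Efficient Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized follow-the-perturbed-leader (GFTPL) competes with exponentially many experts by passing a low-dimensional random perturbation to an offline optimization oracle. Small-loss bounds are known when its perturbation matrix is approximable (Wang et al., 2022) or separated (Block and Shetty, 2025). We give one condition that contains both and prove a small-loss bound under it that sharpens both results. We then obtain second-order and quantile bounds, the two refinements left open by Wang et al. The second-order bound needs a stronger condition, which their auction and classification matrices satisfy. Finally, we prove that our rates are nearly optimal. For a binary matrix with $N$ columns we obtain regret $O(N\sqrt{L_T^*}+N^2)$, where $L_T^*$ is the loss of the best expert. Every learner making polynomially many oracle calls can be forced to suffer $\Omega(N^{1-\varepsilon}\sqrt{L_T^*}+N^{2-\varepsilon})$, although Hedge achieves $O(\sqrt{NL_T^*}+N)$.

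## 1 Introduction

In prediction with expert advice, a learner repeatedly selects a decision $x_t$ from $\mathcal X=\{x^{(1)},\dots,x^{(K)}\}$, sees an outcome $y_t\in\mathcal Y$, and pays $f(x_t,y_t)\in[0,1]$. Its regret after $T$ rounds is
$$R_T=\mathbb E\sum_{t=1}^Tf(x_t,y_t)-L_T^*,\qquad L_T^*=\min_{x\in\mathcal X}\sum_{t=1}^Tf(x,y_t).$$
The minimax rate is $\sqrt{T\ln K}$, and variants of Hedge do better on easy data. *Small-loss* bounds replace $T$ by $L_T^*$, *second-order* bounds replace it by a cumulative variance, and *quantile* bounds reduce $\ln K$ when many experts are good.

These algorithms keep one weight per expert, which is impossible when $K$ is exponentially large. An *oracle-efficient* learner relies instead on a solver for
$$\operatorname*{argmin}_{x\in\mathcal X}\sum_jw^{(j)}f(x,y^{(j)}),\qquad w^{(j)}\in\mathbb R.\tag{1}$$
The solver alone is not enough (Hazan and Koren, 2016). GFTPL (Dudík et al., 2020) supplements it with a *perturbation translation matrix* (PTM) $\Gamma\in[0,1]^{K\times N}$, which turns $N\ll K$ random numbers into a perturbation of every expert. Wang et al. (2022) proved a small-loss bound when $\Gamma$ is $\gamma$-approximable. Block and Shetty (2025) gave one when its rows are pairwise separated.

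This leaves three questions. Which property of the PTM is responsible for adaptivity? Can one go beyond small-loss bounds? Are the polynomial factors separating these methods from Hedge necessary? Our contributions are as follows.

- We introduce *$(\gamma,\kappa)$-approximability*, which covers approximable matrices, separated matrices and smooth non-convex losses. It yields regret $O(\sqrt{CL_T^*}+C)$ with $C=\gamma w_1+\kappa w_2^2$, where $w_1,w_2=O(\min\{N,\sqrt{N\ln K}\})$ are mean widths of $\Gamma$ (Theorem 1).
- We replace $L_T^*$ by the learner's cumulative variance $V_T$ when the level sets of the losses are approximable (Theorem 2). We also prove a quantile bound under the original assumption of Wang et al. (Theorem 3).
- We prove nearly matching lower bounds for binary and for separated matrices, at every value of $L_T^*$ (Theorems 4 and 5).

In the table, each upper bound has the form $O(\sqrt{CX}+C)$ and is listed as $(C;X)$. Separation is Euclidean, and each lower bound holds for a particular matrix in the class.

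| PTM | Earlier bound | This paper | Lower bound on $C$ |
|---|---|---|---|
| $\gamma$-approximable | $(\gamma^2+\gamma\max\{\ln K,\sqrt{N\ln K}\};\,L_T^*)$, Wang et al. | $(\gamma w_1;\,L_T^*)$ | $(\gamma w_1)^{1-\varepsilon}$ |
| $\rho$-separated | $(N\ln(KT)/\rho^2;\,L_T^*)$, Block–Shetty | $(w_2^2/\rho^2;\,\min\{L_T^*,T-L_T^*\})$ | $1/\rho^2$, with logarithmic $w_2$ |
| Binary, distinct rows | $(N\ln(KT);\,L_T^*)$, Block–Shetty | $(\min\{N^2,N\sqrt{\ln K\ln(KT)}\};\,V_T)$ | $N^{2-\varepsilon}$ |

## 2 Related Work

### 2.1 Oracle-efficient online learning

Kalai and Vempala (2005) used perturbed leaders for linear losses. Syrgkanis et al. (2016) treated transductive problems and classes with small separator sets, and asked whether oracle-based methods can reach the statistically optimal rates. Dudík et al. (2020) obtained regret $O(N\sqrt T/\delta)$ for $\delta$-admissible PTMs. Agarwal et al. (2019) and Suggala and Netrapalli (2020) proved worst-case bounds for Lipschitz non-convex losses.

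The closest lower bound is due to Wu (2026). For realizable transductive classification on $N$ points with $\ln K=\Theta(N^\beta)$, $0<\beta<1$, it shows that polynomially many oracle calls leave $\Omega_\beta(\sqrt{N\ln K})$ mistakes. The losses there are linear in the rows of the PTM, and $N$ mistakes always suffice. We consider general losses, force $N^{2-\varepsilon}$ mistakes, and also cover the agnostic case. Our constructions are different, but three of our tools also appear in Wu's proof: coupling with a reference run, random sets that meet all large halfspaces, and perturbing a query to remove ties.

### 2.2 Adaptive online learning

For explicitly listed experts, second-order bounds were developed by Cesa-Bianchi et al. (2007) and de Rooij et al. (2014), and quantile bounds by Chaudhuri et al. (2009) and Koolen and van Erven (2015).

Small-loss analyses of perturbed leaders shift the noise and compare densities (Hutter and Poland, 2005; Abernethy et al., 2019; Wang et al., 2022). Gaussian versions of this argument are due to Block et al. (2022) and Block and Shetty (2025). We use both kinds of shift. The new step is to compare with a leader that carries an extra quadratic penalty.

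Sakaue (2026) obtains width-dependent small-loss bounds for convex losses. That learner may play any point of a convex body, whereas ours must play an expert.

## 3 GFTPL with a Small-Loss Bound beyond Approximability

**Preliminaries.** The adversary is oblivious. We identify $x^{(k)}$ with $k$ and write $\ell_t(k)=f(x^{(k)},y_t)$ and $L_t=\sum_{s\le t}\ell_s$. Let $\Gamma_k$ be the $k$-th row of $\Gamma$. For $L\in\mathbb R^K$ and $\theta\in\mathbb R^N$, put
$$x(L,\theta)=\operatorname*{argmin}_k\,\{L(k)-\langle\Gamma_k,\theta\rangle\},\qquad \sigma(\theta)=\max_k\langle\Gamma_k,\theta\rangle,$$
with ties broken by a fixed order.

Let $\alpha\sim\mathrm{Lap}(1)^N$ and $\xi\sim\mathcal N(0,I_N)$ be independent. The learner knows positive numbers $w_1\ge\mathbb E\sigma(\alpha)$ and $w_2\ge\mathbb E\sigma(\xi)$. The value $\min\{N,4\sqrt{N\ln K}\}$ is always valid for both. This is standard for $\xi$ and is shown in Appendix B.2 for $\alpha$.

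**Definition 1 ($(\gamma,\kappa)$-approximability).** A vector $u\in\mathbb R^K$ is $(\gamma,\kappa)$-approximable if for each $k$ there is $s_k$ with $\|s_k\|_1\le\gamma$ such that
$$u(k)-u(j)\le\langle\Gamma_k-\Gamma_j,s_k\rangle+\kappa\|\Gamma_k-\Gamma_j\|_2^2\qquad\text{for all }j.$$
The PTM is $(\gamma,\kappa)$-approximable if every loss vector $f(\cdot,y)$ is.

The case $\kappa=0$ is the condition of Wang et al. It says that the loss is a convex Lipschitz function of the row, and the parameter $\kappa$ permits bounded negative curvature. If the rows are $\rho$-separated, then every $u\in[0,1]^K$ and its negative are $(0,\rho^{-2})$-approximable.

Let $C=\max\{1,\gamma w_1+\kappa w_2^2\}$.

> **Algorithm 1: GFTPL with Laplace–Gaussian noise.**
> Draw $\zeta=\gamma\alpha+2\kappa w_2\xi$. For epochs $i=0,1,\dots$:
> 1. Set $\eta=2^{-i}/8$ and $L=0$.
> 2. In each round, play $x_t=x(L,\zeta/\eta)$ and add $\ell_t$ to $L$.
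> 3. End the epoch once $\min_kL(k)>C/\eta^2-1$.

When $\kappa>0$, an expert's probability can drop from a positive value to zero in one round (Wang et al., 2022, Lemma 1). Consecutive leaders therefore cannot be compared multiplicatively. We compare the current leader with the next leader of a *penalized* problem, which the algorithm never has to solve.

Translating all rows by one vector changes neither the algorithm, the widths, nor Definition 1. In the next lemma we may thus assume $\Gamma_1=0$.

**Lemma 1.** *Let $\psi(k)=\kappa\|\Gamma_k\|_2^2$, $Y=1+\sigma(\xi)/w_2$, and $x(L)=x(L,\zeta/\eta)$. If $u$ is $(\gamma,\kappa)$-approximable, then for all $L\in\mathbb R^K$ and $g:[K]\to[0,\infty)$,*
$$\mathbb E\,g(x(L))\le\mathbb E\big[e^{\eta Y}g(x(L+u+\psi))\big],\tag{2}$$
$$\mathbb E\big[e^{-\eta Y-\pi\eta^2}g(x(L))\big]\le\mathbb E\,g(x(L+u+\psi)).\tag{3}$$
*If $\kappa=0$, then (2) also holds with $Y=1$.*

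The penalty $\psi$ is the same in every round, so we pay for it only once. The weight $e^{\eta Y}$ is also the same in every round. We can therefore sum over time inside the expectation, which avoids truncating the Gaussian and losing a factor $\ln T$.

**Theorem 1.** *If $\Gamma$ is $(\gamma,\kappa)$-approximable, then for every $T$ Algorithm 1 satisfies*
$$R_T\le81\sqrt{CL_T^*}+320\,C.$$
*Suppose the vectors $-f(\cdot,y)$ are $(\gamma,\kappa)$-approximable as well. If step 3 tests $\min\{\min_kL(k),\,n-\min_kL(k)\}$, where $n$ is the current length of the epoch, then the bound holds with $\min\{L_T^*,T-L_T^*\}$ in place of $L_T^*$.*

Both results are proved in Appendix A.

**Comparison to earlier bounds.** For $\kappa=0$, Theorem 1 removes the terms $\gamma\sqrt{L_T^*}$ and $\gamma^2$ from the main theorem of Wang et al. It also replaces $\max\{\ln K,\sqrt{N\ln K}\}$ by $w_1$, which is at most $N$ however large $K$ is. For separated rows, it replaces the factor $N\ln(KT)$ of Block and Shetty by $w_2^2$. In particular, the regret on realizable sequences no longer grows with $T$.

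## 4 Oracle-efficiency and Applications

Following Dudík et al. (2020), call $\Gamma$ *implementable* if each column equals a short weighted sum of loss vectors, up to an additive constant. Then $x(L,\theta)$ is an instance of (1), and Algorithm 1 makes two oracle calls per round.

**Admissible matrices.** A $\delta$-admissible PTM has $\delta$-separated rows. Hence
$$R_T=O\Big(\frac N\delta\sqrt{\min\{L_T^*,T-L_T^*\}}+\frac{N^2}{\delta^2}\Big)$$
under the original assumption of Dudík et al. In auctions, $T-L_T^*$ is the best normalized revenue, so the bound also adapts to markets where sales are rare.

**Smooth non-convex losses.** Let $\mathcal X\subset[0,1]^N$ be finite, take $\Gamma_k=x^{(k)}$, and suppose that the oracle accepts a linear term. Assume $\|\nabla f(\cdot,y)\|_1\le\gamma$ and that $f(\cdot,y)+\kappa\|\cdot\|_2^2$ is convex. Definition 1 holds with $s_k=\nabla f(x^{(k)},y)$. We get a small-loss bound with $C\le\max\{1,\gamma N+\kappa N^2\}$, uniformly over arbitrarily fine discretizations. The conditions of Wang et al. and of Block and Shetty do not hold uniformly in this setting.

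## 5 Second-Order and Quantile Bounds

### 5.1 Adapting to the variance

**Definition 2.** The PTM is *strongly* $(\gamma,\kappa)$-approximable if, for all $y$ and $c$, the indicator vectors of $\{k:f(x^{(k)},y)>c\}$ and $\{k:f(x^{(k)},y)<c\}$ are $(\gamma,\kappa)$-approximable. If $\kappa>0$, we also require the rows to lie on a sphere, whose radius we call $R$.

Wang et al. verify approximability for auctions by finding $s_k$ with $\langle\Gamma_k-\Gamma_j,s_k\rangle\ge1$ for all $j\ne k$. Such vectors work for every indicator, so all their auction matrices are strongly $(\gamma,0)$-approximable with the same $\gamma$. Their transductive classification matrix is strongly $(1,0)$-approximable, because each nontrivial level set is a column or its complement. A binary matrix with distinct rows satisfies Definition 2 with $(N,0)$, and also with $(0,1)$ and $R=\sqrt N/2$.

For $T\ge2$, put $\tilde w=w_2+R\sqrt{2\ln T}$ and $\tilde C=\max\{1,\gamma w_1+2\kappa w_2\tilde w\}$. When $\kappa=0$, neither $\tilde w$ nor the horizon is needed.

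> **Algorithm 2: Variance-adaptive GFTPL.**
> Set $\hat V_0=0$. In round $t$:
> 1. Set $\eta_t=\sqrt{\tilde C/(576\tilde C+\hat V_{t-1})}$.
> 2. Draw two fresh independent copies $\zeta,\zeta'$ of $\gamma\alpha+2\kappa\tilde w\xi$.
> 3. Play $x_t=x(L_{t-1},\zeta/\eta_t)$, and compute $\tilde x_t=x(L_{t-1},\zeta'/\eta_t)$.
> 4. Set $\hat V_t=\hat V_{t-1}+\frac12(\ell_t(x_t)-\ell_t(\tilde x_t))^2$.

**Theorem 2.** *Let $V_T=\mathbb E\sum_t\operatorname{Var}_t(\ell_t(x_t))$, where the variance is conditional on the past. If $\Gamma$ is strongly $(\gamma,\kappa)$-approximable, then Algorithm 2 satisfies*
$$R_T\le65\sqrt{\tilde CV_T}+24\tilde C+4.$$

The proof is in Appendix B.1. Since $V_T\le L_T^*+R_T$, Theorem 2 implies a small-loss bound.

It also gives fast rates, by the argument of Koolen et al. (2016). Suppose the data are IID with best expert $k^*$, and that for some $\beta\in[0,1]$ and all $k$,
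$$\mathbb E(\ell(k)-\ell(k^*))^2\le B\,(\mathbb E[\ell(k)-\ell(k^*)])^\beta.$$
Jensen's inequality gives $\mathbb EV_T\le BT^{1-\beta}(\mathbb ER_T)^\beta$. Therefore
$$\mathbb ER_T=O\big((B\tilde C)^{\frac1{2-\beta}}T^{\frac{1-\beta}{2-\beta}}+\tilde C\big),$$
without knowledge of $B$ or $\beta$.

### 5.2 Adapting to the number of good experts

Let $p_0$ be the law of the initial leader $x(0,\alpha)$. It plays the role of a prior. By symmetry, it is uniform when the rows form the whole cube $\{0,1\}^N$.

**Theorem 3.** *Let $\Gamma$ be $(\gamma,0)$-approximable and $T\ge3$. There is an algorithm making $O(\ln T)$ oracle calls per round such that, simultaneously for all nonempty $A\subseteq[K]$,*
$$\mathbb E\sum_t\ell_t(x_t)-L_A=O\big(\sqrt{C_AL_A}+C_A\big),$$
*where $L_A=\max_{k\in A}L_T(k)$ and $C_A=1+\gamma\sqrt{N\ln(1/p_0(A))}+\ln\ln T$.*

The proof is in Appendix B.2.

## 6 Lower Bounds for Oracle-Efficient Learners

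A *$Q$-query learner* knows $\Gamma$, may randomize, and has unlimited computation. It accesses the losses through at most $Q$ queries in total, where $Q\ge1$. In round $t$ it may ask for a value $\ell_s(k)$ with $s<t$, or for $x(\sum_{s<t}w_s\ell_s,\theta)$ with any real weights $w_s$ and any $\theta$. The oracle breaks ties lexicographically in the rows. All the algorithms above are of this form.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large powers of two $N$. Let the rows of $\Gamma$ be $\{0,1\}^N$. For every $2^{N^c}$-query learner and every $L\ge0$, there is a sequence of binary losses with $T\le\max\{L,N^2\}$ and $L_T^*\le L$ on which*
$$R_T=\Omega\big(N^{1-\varepsilon}\sqrt L+N^{2-\varepsilon}\big).$$

This matrix is both $(N,0)$- and $(0,1)$-approximable, and both of its widths are $\Theta(N)$. So neither $\gamma w_1$ nor $\kappa w_2^2$ can be replaced by a smaller power of itself in Theorem 1. The $O(N\sqrt T)$ bound of Dudík et al. for binary matrices is also optimal up to $N^\varepsilon$.

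**Theorem 5.** *Let $1/\rho\ge16$ be a power of two, and let $N\ge20\log_2(1/\rho)$ be even. There is a $\rho$-separated PTM with $N$ columns such that, for every $(2^{N/4}/96)$-query learner and every $L\ge0$, some sequence of binary losses with $T\le\max\{L,\rho^{-2}\}$ and $L_T^*\le L$ has*
$$R_T=\Omega\big(\sqrt L/\rho+1/\rho^2\big).$$

Since $N$ can be logarithmic in $Q/\rho$, this matches Theorem 1 up to logarithmic factors. Both theorems are proved in Appendix C. They also rule out two natural weakenings of our assumptions.

**Lipschitz continuity does not suffice for Theorem 1.** Take $L=0$ in Theorem 5 and multiply the losses by $\rho$. They become $1$-Lipschitz in the rows. Yet $L_T^*=0$ and $R_T=\Omega(1/\rho)=\Omega(\sqrt T)$.

**Plain approximability does not suffice for Theorem 2.** Take $L=N^4$ in Theorem 4 and divide the losses by $N$. The PTM becomes $(1,0)$-approximable, with $w_1\le N$ and $V_T\le N^2$. The bound of Theorem 2 would be $O(N^{3/2})$, but the regret is $\Omega(N^{2-\varepsilon})$.

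## 7 Conclusion

A quadratic penalty used only in the analysis unifies and sharpens the small-loss guarantees for GFTPL. The same framework gives second-order and quantile bounds, and its small-loss rates are nearly optimal in the query model.

Some questions remain. Theorem 2 does not cover arbitrary separated matrices, Theorem 3 uses the prior induced by the noise, and Theorem 4 leaves a factor $N^\varepsilon$. Our lower bounds also do not exclude better algorithms that exploit the structure of a particular auction.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 1

We first show that for $\lambda\ge0$,
$$x(L,\theta)=k\quad\Longrightarrow\quad x\big(L+\lambda(u+\psi),\ \theta+\lambda(s_k+2\kappa\Gamma_k)\big)=k.\tag{4}$$
In passing from the left problem to the right one, the objective of $j$ minus that of $k$ changes by
$$\lambda\big(u(j)-u(k)+\langle\Gamma_k-\Gamma_j,s_k\rangle+\kappa\|\Gamma_k-\Gamma_j\|_2^2\big)\ge0.$$
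So $k$ still wins, including under the tie-breaking rule.

Let $D=\max_k\|\Gamma_k\|_2$. Since $\Gamma_1=0$, we have $\sigma(\xi)\ge\max\{0,\langle\Gamma_k,\xi\rangle\}$ for every $k$. Taking expectations gives $D\le\sqrt{2\pi}\,w_2$.

Put $v=\eta\Gamma_k/w_2$. By (4), the translation
$$(\alpha,\xi)\mapsto(\alpha',\xi')=(\alpha+\eta s_k/\gamma,\ \xi+v)$$
maps $\{x(L)=k\}$ into $\{x(L+u+\psi)=k\}$. If $\gamma=0$, we leave $\alpha$ unchanged. The joint density $p$ satisfies
$$\frac{p(\alpha,\xi)}{p(\alpha',\xi')}\le e^{\eta+\langle\xi',v\rangle-\|v\|_2^2/2}=e^{\eta+\langle\xi,v\rangle+\|v\|_2^2/2}.$$
The middle expression is at most $e^{\eta Y(\xi')}$, and the last is at most $e^{\eta Y(\xi)+\pi\eta^2}$. Change variables, multiply by $g(k)$, and sum over $k$ to obtain (2) and (3). If $\kappa=0$, there is no need to move $\xi$, and the ratio is at most $e^\eta$. ∎

### A.2 Proof of Theorem 1

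Consider one epoch, with rounds $1,\dots,n$, best loss $L^*$, and $\eta\le1/8$. The epochs do not depend on the noise.

We use the be-the-leader inequality (Kalai and Vempala, 2005). If $z_t$ minimizes $\ell_0+L_t$ for some $\ell_0\in\mathbb R^K$, then for every $k$,
$$\sum_{t=1}^n\ell_t(z_t)\le L_n(k)+\ell_0(k)-\min_j\ell_0(j).\tag{5}$$
Taking $\ell_0(k)=\pm\psi(k)-\langle\Gamma_k,\zeta\rangle/\eta$ gives, for either sign,
$$\sum_t\ell_t(x(L_t\pm\psi))\le L^*+Z,\qquad Z=\kappa D^2+\frac{\sigma(\zeta)+\sigma(-\zeta)}\eta\ge0.\tag{6}$$

The function $\sigma$ is $D$-Lipschitz. Gaussian concentration and the Gaussian Poincaré inequality give, for $\lambda\ge0$,
$$\mathbb Ee^{\lambda Y}\le e^{2\lambda+\pi\lambda^2},\qquad \mathbb E\sigma(\xi)^2\le(1+2\pi)w_2^2\le(2.7w_2)^2.$$
In particular, $\mathbb Ee^{\eta Y}\le1+3\eta\le11/8$ and $(\mathbb Ee^{2\eta Y})^{1/2}\le1.42$. By subadditivity of $\sigma$, independence of $\alpha$ and $\xi$, and Cauchy–Schwarz,
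$$\mathbb E[e^{\eta Y}Z]\le\frac{11}8\cdot2\pi\kappa w_2^2+\frac{2.75\,\gamma w_1+4(2.7)(1.42)\,\kappa w_2^2}\eta\le\frac{17C}\eta.$$

Apply (2) with $L=L_{t-1}$ and $u=g=\ell_t$, sum over $t$, and use (6):
$$\mathbb E\sum_t\ell_t(x_t)\le\mathbb E[e^{\eta Y}(L^*+Z)]\le L^*+3\eta L^*+17C/\eta.$$

If $-\ell_t$ is approximable, apply (3) with $L=L_t-\psi$, $u=-\ell_t$ and $g=1-\ell_t$. Since $Y\ge0$ and $\mathbb EY\le2$,
$$\mathbb E\sum_t(1-\ell_t(x_t))\ge\mathbb E\big[e^{-\eta Y-\pi\eta^2}(n-L^*-Z)\big]\ge(1-3\eta)(n-L^*)-17C/\eta.$$

In both versions of the algorithm, the regret of the epoch is thus at most $3\eta X+17C/\eta$, where $X$ is the quantity tested in step 3. This quantity grows by at most one per round. So $X\le C/\eta^2$, and the regret of the epoch is at most $20C/\eta$.

The total regret is at most the sum of the epoch regrets, hence at most $40C/\eta$ for the final value of $\eta$. If there is only one epoch, this equals $320C$. Otherwise the previous epoch was completed, and its tested quantity exceeded $\frac{63}{64}\cdot\frac C{4\eta^2}$. That quantity is at most $L_T^*$, and in the second version also at most $T-L_T^*$. Solving for $1/\eta$ finishes the proof. ∎

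## B Omitted Proofs from Section 5

### B.1 Proof of Theorem 2

Fix $\eta\le1/24$ and write $x(L)=x(L,\zeta/\eta)$ with $\zeta=\gamma\alpha+2\kappa\tilde w\xi$.

**Lemma 2.** *Let $\ell=f(\cdot,y)$, $x=x(L)$ and $x'=x(L+\ell)$. Then*
$$\mathbb E[\ell(x)-\ell(x')]\le32\eta\operatorname{Var}(\ell(x))+4/T.$$

*Proof.* We claim that for every level set $S$ in Definition 2, every $L'\in\mathbb R^K$ and every $\lambda\in[0,4]$,
$$\mathbb P[x(L')\in S]\le e^{3\eta\lambda}\,\mathbb P[x(L'+\lambda\mathbf 1_S)\in S]+1/T.\tag{7}$$
If $\kappa>0$, move the center of the sphere to the origin, so that $\psi$ is constant. For $k\in S$, apply (4) with $u=\mathbf 1_S$, shifting $\alpha$ by $\eta\lambda s_k/\gamma$ and $\xi$ by $\eta\lambda\Gamma_k/\tilde w$. Gaussian concentration gives $\sigma(\xi)\le\tilde w$ with probability at least $1-1/T$. On that event, since $R\le\tilde w$, the shift lowers the log-density by at most $2\eta\lambda+\eta^2\lambda^2/2\le3\eta\lambda$. Summing over $k\in S$ proves (7). If $\kappa=0$, only $\alpha$ is shifted.

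Let $m=\mathbb E\ell(x)$, and for $c\in[0,1]$ let $\lambda_c=4|c-m|$. Define events $E_c$ as follows.

- For $c>m$, let $S_c=\{\ell>c\}$ and $E_c=\{x\in S_c,\ x(L+\lambda_c\mathbf 1_{S_c})\notin S_c\}$.
- For $c<m$, let $S_c=\{\ell<c\}$ and $E_c=\{x\notin S_c,\ x(L-\lambda_c\mathbf 1_{S_c})\in S_c\}$.

The event $\{x(L+\lambda\mathbf 1_S)\in S\}$ shrinks as $\lambda$ grows, so $\mathbb P[E_c]$ is a difference of two probabilities related by (7). As $3\eta\lambda_c\le1/2$, we get
$$\mathbb P[E_c]\le4\eta\lambda_c\,\mathbb P[x\in S_c]+1/T.$$

Let $\Delta=\ell(x)-\ell(x')$. Under $L$, the perturbed objective of $x'$ exceeds that of $x$ by an amount in $[0,\Delta]$. If $\Delta>0$, at least one of two cases occurs.

- Suppose $\ell(x)-m\ge\Delta/2$. For $c\in(\ell(x)-\Delta/4,\ell(x))$, we have $x\in S_c$, $x'\notin S_c$ and $\lambda_c>\Delta$. After $S_c$ is raised by $\lambda_c$, the expert $x'$ beats all of it. So $E_c$ occurs.
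- Suppose $m-\ell(x')\ge\Delta/2$. For $c\in(\ell(x'),\ell(x')+\Delta/4)$, we have $x'\in S_c$, $x\notin S_c$ and $\lambda_c>\Delta$. After $S_c$ is lowered by $\lambda_c$, the expert $x'$ beats its whole complement. So $E_c$ occurs.

Hence $\Delta\le4\int_0^1\mathbf 1_{E_c}\,dc$, and
$$\mathbb E\Delta\le64\eta\int_0^1|c-m|\,\mathbb P[x\in S_c]\,dc+\frac4T=32\eta\operatorname{Var}(\ell(x))+\frac4T.\qquad∎$$

We now use the smoothed potential $\Phi_\eta(L)=\mathbb E\min_k\{L(k)-\langle\Gamma_k,\zeta\rangle/\eta\}$, as in Abernethy et al. (2014). By the definition of the leader,
$$\mathbb E\,\ell(x(L+\ell))\le\Phi_\eta(L+\ell)-\Phi_\eta(L).$$
Since $\mathbb E\zeta=0$ and $\mathbb E\sigma(\zeta)\le\tilde C$, we also have, for $\eta'\le\eta$,
$$\Phi_\eta(L)\le\min_kL(k),\qquad\Phi_\eta(0)\ge-\frac{\tilde C}\eta,\qquad\Phi_\eta(L)-\Phi_{\eta'}(L)\le\Big(\frac1{\eta'}-\frac1\eta\Big)\tilde C.$$
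Telescoping gives
$$\sum_t[\Phi_{\eta_t}(L_t)-\Phi_{\eta_t}(L_{t-1})]\le L_T^*+\tilde C/\eta_T.$$

Given the past, $\hat V_t-\hat V_{t-1}$ has mean $\operatorname{Var}_t(\ell_t(x_t))$. Applying Lemma 2 conditionally in each round yields
$$R_T\le\mathbb E\Big[\tilde C/\eta_T+32\sum_t\eta_t(\hat V_t-\hat V_{t-1})\Big]+4.$$
Here $\tilde C/\eta_T\le24\tilde C+(\tilde C\hat V_T)^{1/2}$. Also $\eta_t\le(\tilde C/\hat V_t)^{1/2}$, so the sum is at most $2(\tilde C\hat V_T)^{1/2}$. Jensen's inequality and $\mathbb E\hat V_T=V_T$ finish the proof. ∎

### B.2 Proof of Theorem 3

Let $Z_A=\sigma(\alpha)-\max_{k\in A}\langle\Gamma_k,\alpha\rangle$. By (2) with $Y=1$ and by (5), the learner $x(L_{t-1},\gamma\alpha/\eta)$ with a fixed $\eta$ has expected loss at most
$$e^\eta\big(L_A+\gamma\,\mathbb EZ_A/\eta\big).\tag{8}$$

The function $Z_A$ is $1$-Lipschitz in each coordinate of $\alpha$. Let $|\lambda|\le1/2$. By symmetrization, each increment of its Doob martingale has conditional moment generating function at most
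$$\mathbb E\cosh(\lambda(\alpha_1-\alpha_2))=(1-\lambda^2)^{-2}\le e^{4\lambda^2}.$$
Therefore
$$p_0(A)\le\mathbb P[Z_A=0]\le\exp(-\lambda\mathbb EZ_A+4N\lambda^2).$$
Write $a=\ln(1/p_0(A))$. If $a\le N$, optimizing over $\lambda\in(0,1/2]$ gives $\mathbb EZ_A\le4\sqrt{Na}$. If $a>N$, the same bound follows from $\mathbb EZ_A\le N$. Taking a singleton with $p_0(A)\ge1/K$ also proves the estimate $\mathbb E\sigma(\alpha)\le4\sqrt{N\ln K}$ used in Section 3.

Run one copy for each $\eta=2^{-i}$, $0\le i\le\lceil\log_2T\rceil$. For each $A$, some copy has $\eta$ within a factor of two of $\min\{1,\sqrt{C_A/L_A}\}$. By (8), its expected loss is $L_A+O(\sqrt{C_AL_A}+C_A)$.

Combine the copies with self-confident exponential weights (Auer et al., 2002). Against $n$ experts, the best of which has loss $L$, that algorithm has regret $O(\sqrt{L\ln n}+\ln n)$. Since $\ln n=O(C_A)$, Jensen's inequality gives the theorem. ∎

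## C Omitted Proofs from Section 6

We identify experts with their rows. Call $\theta$ *generic* if it gives distinct values $\langle\theta,x\rangle$ to distinct experts. Sorting by any $\theta$ with lexicographic ties is the same as sorting by some generic $\theta$.

### C.1 Hidden chains

**Definition 3.** A *hidden chain* of length $M$ and leak $\delta$ consists of random disjoint sets of experts $A_\tau^c$, for $\tau\in[M+1]$ and $c\in\{0,1\}$, together with $\sigma$-fields $\mathcal F_\tau$ and events $G_\tau\in\mathcal F_\tau$. Write $U_\tau=\bigcup_{\tau'>\tau}(A_{\tau'}^0\cup A_{\tau'}^1)$. We require the following.

1. $\mathcal F_\tau$ determines the sets with index at most $\tau$.
2. The event $G=\bigcap_\tau G_\tau$ has probability at least $15/16$.
3. On $G_\tau$, both sets $A_\tau^c$ are nonempty, and for every expert $x$, generic $\theta$ and $c$,
$$\mathbb P[x\in U_\tau\mid\mathcal F_\tau]\le\delta,\qquad\mathbb P\Big[\max_{z\in U_\tau}\langle\theta,z\rangle>\max_{z\in A_\tau^c}\langle\theta,z\rangle\ \Big|\ \mathcal F_\tau\Big]\le\delta.$$

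**Lemma 3.** *Suppose such a chain exists and $Q\le1/(48\delta)$. For every $Q$-query learner and $L\ge0$, some sequence of binary losses has $T\le\max\{L,M\}$, $L_T^*\le L$, and $R_T\ge\max\{M,\sqrt{ML}\}/46$.*

*Proof.* We use $M$ stages of $B$ noisy rounds each, in the spirit of Ben-David et al. (2009). If $L<M$, let $B=1$ and $\Delta=1/2$. Otherwise let $B=\lfloor L/M\rfloor$ and $\Delta=1/(8\sqrt B)$.

Draw independent fair bits $\beta_1,\dots,\beta_M$. Let $\ell^{\tau,c}$ be zero on $A_\tau^c$, zero also on $U_\tau$ if $c=\beta_\tau$, and one elsewhere. In each round of stage $\tau$, toss a coin $c$ that equals $\beta_\tau$ with probability $1/2+\Delta$, and use the loss $\ell^{\tau,c}$.

In stage $\tau$, the experts in $A_\tau^{\beta_\tau}\cup U_\tau$ have mean loss $1/2-\Delta$, and all others have mean loss at least $1/2+\Delta$. On $G$, any $x^*\in A_{M+1}^0$ belongs to the first group in every stage. Its total loss is at most $L$ in both regimes.

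Fix a round $t$ of stage $\tau$. Consider a reference run with the same randomness, in which all past losses are changed to one on $U_\tau$. Truncate it after $Q$ queries if necessary. This run depends on the chain only through $\mathcal F_\tau$. It depends on $\beta_\tau$ only through the fewer than $B$ earlier coins of the stage.

By Pinsker's inequality, the two possible laws of these coins are within total variation $\sqrt{8B\Delta^2}<1/2$ when $L\ge M$. When $L<M$ there are no such coins. So the reference run plays in $A_\tau^{\beta_\tau}$ with probability at most $3/4$.

We compare the two runs. Partition the experts outside $U_\tau$ into the classes $A_{\tau'}^c$ with $\tau'\le\tau$, and one remainder class. The set $U_\tau$ joins $A_\tau^{\beta_\tau}$ in the real run and joins the remainder in the reference run. In either run, all past losses are constant on each class. An optimization query with vector $\theta$ therefore returns the $\theta$-best member of some class.

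The two answers can differ only if the best member of one of the two enlarged classes lies in $U_\tau$. The enlarged remainder is $\mathcal F_\tau$-measurable. Hence, for each query of the reference run, both events have conditional probability at most $\delta$ on $G_\tau$. Likewise, each value query and the final play hit $U_\tau$ with conditional probability at most $\delta$. The total is at most $(2Q+1)\delta\le1/16$.

So with probability at least $15/16-3/4-1/16=1/8$, the event $G$ holds and the real play lies outside $A_\tau^{\beta_\tau}\cup U_\tau$. It follows that
$$\mathbb E\Big[\mathbf 1_G\sum_t(\ell_t(x_t)-\ell_t(x^*))\Big]\ge\Delta MB/4.$$
This is $M/8$ in the first regime and $M\sqrt B/32\ge\sqrt{ML}/46$ in the second. Some realization of the losses in $G$ attains the bound. ∎

### C.2 Proof of Theorem 5

Let $m=1/\rho$, $n=N/2$ and $2^h=m^2/64$. The experts are the words $a\in\mathbb Z_m^n$. The parities of $a_1,\dots,a_h$ assign $a$ to a layer $\tau\in[2^h]$. Its row is
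$$\tfrac12\mathbf 1+\tfrac12r_\tau\big(\cos(2\pi a_i/m),\ \sin(2\pi a_i/m)\big)_{i\le n},\qquad r_\tau=1-(\tau-1)2^{-h-1}.$$
Since $r_\tau\ge1/2$, distinct rows are at distance at least $\frac12\sin(\pi/m)\ge\rho$. Independently for each expert of layer $\tau$, put it in $A_\tau^0$ or in $A_\tau^1$ with probability $2^{-n/2}$ each.

A *box* is a set $\prod_i\{b_i,b_i+1\}$. It contains $2^{n-h}$ experts of each layer. Let $G_\tau$ be the event that both sets $A_\tau^c$ meet every box. Since $h\le n/5$ and $n\ge40$,
$$\mathbb P[G^c]\le2^{h+1}m^n\exp(-2^{n/2-h})\le1/16.$$

Write a generic $\theta$ as $(\theta_1,\dots,\theta_n)$ with $\theta_i\in\mathbb R^2$, and put $S=\frac12\sum_i\|\theta_i\|_2$. Choose the box whose two angles in coordinate $i$ enclose the direction of $\theta_i$. Up to the common offset $\frac12\langle\theta,\mathbf 1\rangle$, its members in layer $\tau$ have value at least
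$$r_\tau\cos(2\pi/m)S\ge(r_\tau-2\pi^2/m^2)S>r_{\tau+1}S.$$
So they beat every expert of every later layer. Let $\mathcal F_\tau$ record the memberships in layers up to $\tau$. We obtain a hidden chain with $M=m^2/64-1$ and $\delta=2^{1-n/2}$, and Lemma 3 applies. ∎

### C.3 Proof of Theorem 4

Every point of the cube is extreme, so we cannot hide experts in an inner layer. We instead partition the cube into a tree of clusters and hide rare clusters among common ones. For this to work, a nearly exhausted cluster must have almost the same optimal value as a fresh one. We show that typical clusters contain enough near-ties for this, whatever the query. Depth $j$ of the tree multiplies the length of the chain by about $N^{2^{1-j}}$, and the product approaches $N^2$.

**Parameters.** Fix $r$ with $2^{1-r}<\varepsilon/2$. All estimates below are for fixed $r$ and large $N$. Let $\Lambda$ be the least power of two that is at least $\log_2N$, and put
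$$q=N^6,\qquad h=(r+1)\log_2q=O(\Lambda),\qquad\phi_j=\Lambda^{-2(r-j+1)}.$$
Let $g_0=N$ and $g_1=N/\Lambda^2$. For $j\ge1$, let $g_{j+1}$ be the largest power of two not exceeding $\sqrt{g_j}/\Lambda^2$. Thus $g_j=N^{2^{1-j}-o(1)}$ for $j\ge1$. The *$j$-blocks* are the $g_j$ equal consecutive intervals of $[N]$. These partitions are nested.

#### Step 1: The tree

For each $j\in[r]$ and each $j$-block, color the bit patterns on that block independently and uniformly from $[q]$. A point $x$ then has a color word $a^j(x)\in[q]^{g_j}$ at each level. A *node* of depth $j$ is a sequence $(a^1,\dots,a^j)$, identified with the set of points that have these words. The points of a node $v$ of depth $j-1$ form a product, over the $j$-blocks, of sets of patterns. We call these patterns *compatible* with $v$.

We fix a coloring with two properties.

**(P1)** Let $0\le j<r$. Suppose two points differ in exactly $h$ of the $j$-blocks, all inside one $(j+1)$-block. Form the $2^h$ hybrids that copy one point or the other on each $j$-block. Then the hybrids realize every combination of colors on the enclosing blocks of levels $j+1,\dots,r$.

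The hybrids have independent uniform colors, so (P1) fails with probability at most $r4^Nq^re^{-q}=o(1)$.

Property (P1) lets us *steer* a point. Let $\mathcal S$ be a family of $(j+1)$-blocks, in each of which $h$ of the $j$-blocks have an alternative pattern. Using only these alternatives, we can prescribe the colors of all blocks of level above $j$ that contain a member of $\mathcal S$. Indeed, process the members one at a time, each time setting all enclosing colors to their targets. With $j=0$, this shows that every node is nonempty. In particular, every block has at least $q$ compatible patterns.

For the second property, take a generic $\theta$, a node $v$ of depth $j-1$ and a $j$-block. Its *list* consists of the $q/4$ best compatible patterns, in decreasing order of value. Cut the list into $N$ equal *runs*. The *cell* of a run is the set of colors that first appear in that run. For $j<r$, put $J=N/(\Lambda^2g_{j+1})$. A color in a cell is *doubled* if it appears again in the next $J$ runs.

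**(P2)** For all such $\theta$, $v$ and blocks with $j<r$, each of the first $N-J$ cells has at least $q/(8N)$ colors, and at least a fraction $J/(16N)$ of these are doubled.

To see this, note that the list depends only on the order that $\theta$ induces on the cube and on the colorings of lower levels. Reveal its colors in order. Each is new with conditional probability at least $3/4$. So a cell has size $s\ge q/(8N)$ except with probability $e^{-\Omega(N^5)}$.

Each of the next $Jq/(4N)$ patterns doubles a further color with conditional probability at least $s/(2q)$, until half of the cell is doubled. By the Chernoff bound, at least $Js/(16N)$ colors are doubled except with probability $e^{-\Omega(N^4)}$.

The orders on the cube correspond to regions of an arrangement of at most $3^N$ hyperplanes in $\mathbb R^N$, so there are $2^{O(N^2)}$ of them. A union bound shows that (P2) fails with probability $o(1)$.

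#### Step 2: The values of the children of a node

Fix a generic $\theta$ and a node $v$ of depth $j-1$. Write $g=g_j$, $g'=g_{j+1}$ and $\phi=\phi_j$. Let $\mu$ be the uniform measure on the children $a\in[q]^g$, and let $H(a)$ be the largest value of a point in the child $a$. Then $H(a)=\sum_iH_i(a_i)$, where $H_i(c)$ is the best value of a compatible pattern of color $c$ on block $i$.

Let $d_i$ be the drop in value from the first to the last entry in the list of block $i$. Call the $\phi g$ blocks with the largest $d_i$ *heavy* and the others *light*. Let $d$ be the smallest drop of a heavy block.

**Lemma 4.** *For every $u$, $\ \mu(H\ge u-d)\le gq\,\mu(H\ge u)+4^{-\phi g}$.*

*Proof.* The children whose colors appear in the list on every heavy block have measure at most $4^{-\phi g}$. Any other child has a heavy block whose color is not in the list. Replacing that color by the best one raises $H$ by at least $d$. Each child arises in this way from at most $gq$ others. ∎

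Now let $j<r$. Call one of the first $N-J$ runs of block $i$ *regular* if both of the following hold:

- the value drops by at most $8d_i/N$ within the run;
- the value drops by at most $16Jd_i/N$ across the run and the next $J$ runs.

The drops of the first kind sum to at most $d_i$, and those of the second kind to at most $2Jd_i$. So each condition excludes at most $N/8$ runs, and at least $N/2$ runs are regular. By (P2), their cells contain at least $q/16$ colors in total.

Block $i$ is *cheap* for the child $a$ if it is light and $a_i$ is a doubled color in a regular cell. In that case the best pattern of color $a_i$ has a compatible alternative of the same color that is worse by at most $16Jd/N$. The child $a$ is *flat* if at least $(1-3\phi)g'$ of the $(j+1)$-blocks contain at least $h$ cheap blocks each.

**Lemma 5.** *For every $u$, $\ \mu(\text{flat and }H\ge u-d)\ge\frac12\big(\mu(H\ge u)-2^{-\phi g/256}\big)$.*

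*Proof.* Call two children equivalent if, on each block, either their colors are equal, or the block is light and their colors lie in the same regular cell. Within an equivalence class, $H$ varies by at most $8gd/N\le d$.

Put $B=g/g'$. Call a $(j+1)$-block *rich* for a child if it contains at least $B/64$ light blocks whose colors lie in regular cells. This depends only on the class. Call the class *good* if at least $(1-3\phi)g'$ blocks are rich.

In all but at most $2\phi g'$ of the $(j+1)$-blocks, at least half of the $j$-blocks are light. Under $\mu$, each such block fails to be rich with probability at most $e^{-B/256}$, independently. Since $g'=o(\phi g)$, the classes that are not good have total measure at most
$$2^{g'}e^{-\phi g'B/256}\le2^{-\phi g/256}.$$

A uniform member of a good class has independent coordinates. By (P2), the expected number of cheap blocks inside a rich block is at least
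$$\frac B{64}\cdot\frac J{16N}=\frac g{1024\Lambda^2g'^2}\ge\frac{\Lambda^2}{1024}.$$
As $h=O(\Lambda)$, this number is below $h$ with probability $e^{-\Omega(\Lambda^2)}\le1/(2N)$. So at least half of each good class is flat. Summing over the good classes that meet $\{H\ge u\}$ proves the lemma. ∎

#### Step 3: The chain

Put
$$\lambda=N^{2^{-r}/r},\qquad b_j=\phi_jg_j/512,\qquad k_j=\lfloor b_j/\lambda\rfloor,\qquad\nu_{j,i}=2^{2b_j-\lambda i}\quad(i\in[k_j]).$$
Thus $2^{b_j}\le\nu_{j,i}\le2^{\phi_jg_j/256}$.

Independently give each node of depth $j\ge1$ the label $i\in[k_j]$ with probability $\nu_{j,i}q^{-g_j}$, and the label $0$ otherwise. The label $0$ has probability at least $1/2$. Give each leaf an independent fair bit as well.

The stages are the sequences $\tau\in\prod_j[k_j]$, in lexicographic order. Let $A_\tau^c$ be the union of the leaves that have bit $c$ and whose path from the root carries the labels $\tau$. The number of stages is
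$$M+1=\prod_jk_j=N^{2-2^{1-r}-2^{-r}-o(1)},$$
so $N^{2-\varepsilon}\le M\le N^2$.

Fix $\tau$. A node of depth $j$ is *current* if its path carries the labels $(\tau_1,\dots,\tau_j)$. The root is current. Let $\mathcal F_\tau$ record, with their labels and bits, the nodes whose label sequence has no zero and is lexicographically at most the corresponding prefix of $\tau$.

Consider a child of a current node of depth $j-1$. If it is not recorded, then $\mathcal F_\tau$ reveals only that its label lies outside $[1,\tau_j]$. In all cases, therefore,
$$\mathbb P[\text{its label exceeds }\tau_j\mid\mathcal F_\tau]\le4\cdot2^{-\lambda}\nu_{j,\tau_j}q^{-g_j}.\tag{9}$$

A *test set* at a node is a set of its children of one of three forms:

- $\{H\ge u\}$, for some generic $\theta$ and some $u$;
- $\{\text{flat and }H\ge u\}$, for some generic $\theta$ and some $u$;
- the children with prescribed colors on a prescribed set of blocks.

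A set of the first two forms is determined by the order on the cube, the heavy blocks, the regular runs, and the length of an initial segment of the children. So there are $2^{O(N^2)}$ test sets.

Let $G_\tau$ be the event that the following hold for every $j$ and every test set $S$ at a current node of depth $j-1$, where $\nu=\nu_{j,\tau_j}$:

- $S$ contains at most $6\nu\mu(S)+N^3$ current children;
- if $\nu\mu(S)\ge N^3$, then $S$ contains a current child, and one of each bit when $j=r$.

The number of children in $S$ with label $\tau_j$ is binomial with mean $\nu\mu(S)$. So each requirement fails with probability $e^{-\Omega(N^3)}$. Hence $\mathbb P[G]=1-o(1)$, and clearly $G_\tau\in\mathcal F_\tau$.

**Lemma 6.** *Assume $G_\tau$. Let $\theta$ be generic, let $v$ be a current node of depth $j-1$, and put $\nu=\nu_{j,\tau_j}$. There is a number $u_v$, depending only on $\theta$, $v$ and $\tau$, such that $\nu\mu(H\ge u_v)\le N^{18}$ and each of $A_\tau^0,A_\tau^1$ contains a point of value at least $u_v$.*

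*Proof.* The values $H(a)$ are distinct, and $4N^3\le\nu\le q^g$. So we can choose $u$ with $3N^3\le\nu\mu(H\ge u)\le4N^3$. Put $u_v=u-2d$. Two applications of Lemma 4 give
$$\nu\mu(H\ge u_v)\le gq(4gqN^3+1)+1\le N^{18}.$$
If $j=r$, the set $\{H\ge u\}$ contains current leaves of both bits, and we are done.

Let $j<r$. Lemma 5 gives
$$\nu\mu(\text{flat and }H\ge u-d)\ge(3N^3-1)/2\ge N^3.$$
So there is a flat current child $a$ with $H(a)\ge u-d$. Let $z$ be its best point, and let $\mathcal S$ be the family of $(j+1)$-blocks containing at least $h$ cheap blocks.

For each $l>j$, at most $3\phi_jg_l$ of the $l$-blocks contain no member of $\mathcal S$. At any node of depth $l-1$, the children that agree with the colors of $z$ on these blocks form a test set $S$. Since $\phi_l\ge\Lambda^2\phi_j$,
$$\nu_{l,\tau_l}\,\mu(S)\ge2^{\phi_lg_l/512}\,q^{-3\phi_jg_l}\ge N^3.$$
We can therefore descend from $a$ through current children in these test sets, and reach a current leaf with either prescribed bit.

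Steer $z$ into that leaf, using the alternative patterns of $h$ cheap blocks in each member of $\mathcal S$. This preserves all colors of levels up to $j$. The blocks that contain no member of $\mathcal S$ already have the right colors. The value falls by at most
$$g'h\cdot\frac{16Jd}N=\frac{16h}{\Lambda^2}\,d\le d.$$
The resulting point has value at least $u-2d$. ∎

#### Step 4: The leak

Assume $G_\tau$. Lemma 6 at the root shows that both sets $A_\tau^c$ are nonempty. A fixed point can lie in $U_\tau$ only if its first non-current ancestor has a label larger than the corresponding entry of $\tau$. By (9), this has conditional probability at most $4\cdot2^{-\lambda}$.

Now fix a generic $\theta$. Call a child $a$ of a current node $v$ a *candidate* if $H(a)\ge u_v$. Suppose $z\in U_\tau$ beats all of $A_\tau^c$, and let $j$ be the depth of its first non-current ancestor. That ancestor has a label larger than $\tau_j$. By Lemma 6, the ancestors of $z$ at depths $1,\dots,j$ are all candidates.

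Each current node has at most $6N^{18}+N^3\le N^{19}$ current candidates. So at most $N^{19(j-1)}$ nodes of depth $j-1$ can be reached through current candidates, and $\mathcal F_\tau$ determines them. By (9) and Lemma 6, each of them has a candidate with label larger than $\tau_j$ with conditional probability at most $4N^{18}2^{-\lambda}$.

Summing over $j$, the chain has leak
$$\delta\le rN^{19r}2^{-\lambda}.$$
Take $c=2^{-r}/(2r)$ in the statement of the theorem. Then $2^{N^c}\le1/(48\delta)$ for large $N$, and Lemma 3 with $M\ge N^{2-\varepsilon}$ completes the proof. ∎
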